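# Transport Limit of Misspecified Mode-Based Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mode-based additive models maximize the density of the residual at zero over sums of univariate functions from a reproducing kernel Hilbert space (RKHS). Their theory assumes that the conditional mode is additive. This paper asks what they estimate when two covariates interact. As the noise level $\tau$ tends to zero, the best mode-based metric over large RKHS balls grows like $\tau^{-1/2}$, and we show that its exact coefficient is the value of an unbalanced optimal transport problem. Under a sign condition, the two fitted components converge to Kantorovich potentials, whose sum lies on one side of the true surface and touches it along the graph of the transport map. The remaining additive part is recovered, even for dependent covariates. The same limit holds for the doubly penalized estimator in high dimensions. The results cover Sobolev spaces of every order above two, and this threshold is sharp.

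**Keywords:** modal regression; additive models; misspecification; reproducing kernel Hilbert spaces; unbalanced optimal transport

## 1. Introduction

Additive models [1,2] are usually approximations, so their interpretation depends on what they estimate when additivity fails. For least squares, the target is the $L^2$ projection of the regression function onto the additive functions [1]. Misspecified quantile regression has a similar description through a weighted projection [3].

Modal regression [4–6] is an alternative designed for skewed and heavy-tailed noise, and Chen et al. [7] combined it with sparse additive models. Deng et al. [8] proposed an RKHS version with two Lasso-type penalties and bounded its excess error. These analyses treat a conditional mode that lies in the hypothesis space or is well approximated by it. They leave a basic question open: *what does a mode-based additive model learn when an interaction has been omitted?*

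We answer this question for one interacting pair and small noise. For example, let $U,V$ be independent and uniform on $[-\frac12,\frac12]$, and let $Y=UV+\tau\epsilon$ with Gaussian $\epsilon$. The least-squares additive fit is zero. As $\tau\to0$, the mode-based fit approaches one of the functions $\pm(u^2+v^2)/2$, which touch the surface $uv$ along a diagonal. In general, the curve of contact is selected by a transport problem. Theorem 1 gives the limit of the optimal metric, Theorem 2 identifies the fit, and Theorem 3 transfers the result to the estimator of [8]. Theorem 4 treats rough components.

The closest earlier results come from harmonic analysis. The mode-based metric is a smoothed measure of a sublevel set, of the kind studied by Carbery, Christ, and Wright [9]. Hörmander's oscillatory integral estimate [10] gives the order $\tau^{-1/2}$, and Christ [11] identified tangency to an additive function along a hypersurface as an obstruction to a better exponent. To our knowledge, the leading constant and the maximizers have not been determined before. The transport problem that determines them belongs to the theory developed in [12–14]. A functional of the same form also governs longest increasing subsequences [15].

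Section 2 describes the model, and Section 3 contains the results and proofs. Section 4 computes several examples, and Section 5 concludes.

## 2. Methodology

### 2.1. Mode-Based Sparse Additive Models

Let $X\in[0,1]^p$ with $p\ge2$, and let $P_{Y|X}$ be the conditional density of the response. The mode-based metric

$$\mathcal R(f)=\mathbb E\,P_{Y|X}(f(X)\mid X)$$

is the density of $Y-f(X)$ at zero [6]. Given an i.i.d. sample $\{(x_i,y_i)\}_{i=1}^n$, a Lipschitz probability density $\phi$, and a bandwidth $\sigma$, set

$$\hat{\mathcal R}^\sigma(f)=\frac1{n\sigma}\sum_{i=1}^n\phi\Big(\frac{y_i-f(x_i)}\sigma\Big),\qquad \mathcal R^\sigma(f)=\mathbb E\hat{\mathcal R}^\sigma(f).$$

Let $\mathcal H=W_2^k[0,1]$ be the Sobolev RKHS of real order $k>2$, with kernel $K$ and norm $\|\cdot\|_K$. It contains $C^\infty[0,1]$, and its closed balls are compact in $W_2^2[0,1]$. With

$$\mathcal F_r=\Big\{f=\sum_{j=1}^pf_j(x_j):\|f_j\|_K\le r\Big\},\qquad \|f_j\|_n^2=\frac1n\sum_{i=1}^n f_j(x_{ij})^2,$$

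the estimator of [8] is

$$\hat f\in\arg\max_{f\in\mathcal F_r}\Big\{\hat{\mathcal R}^\sigma(f)-\lambda_1\sum_j\|f_j\|_n-\lambda_2\sum_j\|f_j\|_K\Big\}.\tag{1}$$

### 2.2. An Omitted Interaction

Write $X=(U,V,Z)$ with $Z=(X_3,\dots,X_p)$, and let $D=[0,1]^2$. We consider the model

$$Y=m(U,V)+g^*(Z)+\tau\epsilon,\qquad g^*=\sum_{j\in\mathcal S}f_j^*,\tag{2}$$

where $\mathcal S\subset\{3,\dots,p\}$ and $\|f_j^*\|_K\le1$. Given $X=(u,v,z)$, the noise $\epsilon$ has density $q(\cdot;u,v)$ with mode zero. Let $\rho(u,v|z)$ be the density of $(U,V)$ given $Z=z$, and let $\rho(u,v)$ be the marginal density.

For an additive $f$, define

$$h(u,v)=f_1(u)+f_2(v)-m(u,v),\qquad e=\sum_{j\ge3}f_j-g^*.$$

The mode-based metric at noise level $\tau$ is then

$$\mathcal R_\tau(f)=\mathbb E\iint_D\frac1\tau\,q\Big(\frac{h(u,v)+e(Z)}\tau;u,v\Big)\rho(u,v|Z)\,du\,dv.\tag{3}$$

### 2.3. Envelopes and Unbalanced Transport

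Suppose that $m$ is smooth and that its mixed derivative $m_{uv}$ never vanishes. Let $T:I\to J$ be a smooth diffeomorphism between closed subintervals of $[0,1]$. Define the *envelope* $f^T(u,v)=f_1^T(u)+f_2^T(v)$ by

$$f_1^T(u)=\int_{\min I}^um_u(t,Tt)\,dt,\qquad f_2^T(Tu)=m(u,Tu)-f_1^T(u).$$

The difference $h^T=f^T-m$ vanishes on the graph of $T$, and integrating its $u$-derivative gives

$$h^T(u,v)=\int_{T^{-1}v}^u\int_v^{Tt}m_{uv}(t,t')\,dt'\,dt=\frac{m_{uv}(u,Tu)}{2T'(u)}(v-Tu)^2+O(|v-Tu|^3).\tag{4}$$

Off the graph, the double integral has the sign of $m_{uv}T'$. Thus $f^T$ lies on one side of $m$ throughout $I\times J$. In transport terminology, $f_1^T$ and $f_2^T$ are Kantorovich potentials for $m$ with contact set the graph of $T$.

For a positive continuous function $w$ on $D$, call a pair $a,b$ of positive Borel functions *admissible* if $a(u)b(v)\ge w(u,v)$ on $D$. Define

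$$\mathcal T(w)=\inf\{\|a\|_2\|b\|_2:(a,b)\text{ admissible}\},\tag{5}$$

where the norms refer to Lebesgue measure on $[0,1]$.

**Remark 1.** *Substituting $a^2=e^{-z_0}$ and $b^2=e^{-z_1}$ shows that $2-2\mathcal T(w)$ is the dual value of unbalanced transport between two copies of Lebesgue measure, with cost $-2\log w$ and Kullback–Leibler marginal penalties [12,14]. Lemmas 1 and 6 below contain elementary one-dimensional versions of the duality and regularity results of that theory.*

## 3. Limit Analysis

Fix a constant $M\ge1$.

**Assumption 1.** *The function $m$ belongs to $C^\infty(D)$, and $\mu:=\min_D|m_{uv}|>0$. Each density $\rho(\cdot|z)$ is $M$-Lipschitz with values in $[1/M,M]$.*

**Assumption 2.** *The function $q$ is continuous on $\mathbb R\times D$, and $q(t;u,v)\le\bar q(t):=M(1+|t|)^{-1-1/M}$.*

These two assumptions hold throughout. They allow skewed, heteroscedastic noise without a finite mean. In all limits, $m$, $q$, $M$, and the marginal $\rho$ are fixed, while $p$, $g^*$, and the rest of the design may vary. Constants $C$ may depend on the fixed quantities, $\mathcal H$, $r$, and $\phi$.

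Define

$$Q_\pm(c;u,v)=\int_{\mathbb R}q(c\pm s^2/2;u,v)\,ds=\sqrt2\int_0^\infty\frac{q(c\pm t;u,v)}{\sqrt t}\,dt.$$

The range $t>A$ contributes at most $\sqrt{2/A}$, and $q$ is uniformly continuous. Hence $Q_\pm$ is bounded, uniformly continuous, and tends to zero as $|c|\to\infty$. The functions

$$\kappa_\pm(u,v)=\max_cQ_\pm(c;u,v),\qquad w_\pm=\frac{\rho\,\kappa_\pm}{\sqrt{|m_{uv}|}},\qquad w=\max\{w_+,w_-\}\tag{6}$$

are therefore positive and continuous. The weight $w_+$ will measure the gain from touching $m$ from above, and $w_-$ the gain from touching it from below. The next assumption is needed only to identify the limiting fit exactly.

**Assumption 3.** *The weight $w$ is smooth, and there is a sign $\iota\in\{+,-\}$ such that (i) $\iota\,\partial_{uv}\log w\ge0$ on $D$, and (ii) $w=w_{\iota\,\mathrm{sign}(m_{uv})}$.*

**Remark 2.** *Part (ii) always holds for symmetric noise. For $m=uv$ and noise independent of $X$, part (i) covers all smooth log-supermodular or log-submodular densities $\rho$, including truncated bivariate normal densities. If $\rho$ is also a product, then (i) holds for both signs, so (ii) can be met for any skewness.*

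We first approximate $\mathcal T(w)$ by matchings of small intervals.

**Lemma 1.** *For every $\delta>0$, there are finitely many nondegenerate closed rectangles $I_l\times J_l\subset D$ of diameter at most $\delta$, with the $I_l$ pairwise disjoint and the $J_l$ pairwise disjoint, such that*

$$\sum_l\Big(\min_{I_l\times J_l}w\Big)\sqrt{|I_l||J_l|}\ge\mathcal T(w)-\delta.$$

**Proof.** Divide each axis into $N$ equal intervals, and let $w_{ij}$ be the minimum of $w$ on cell $(i,j)$. Minimize

$$\frac1{2N}\Big(\sum_ie^{2\alpha_i}+\sum_je^{2\beta_j}\Big)\quad\text{subject to}\quad\alpha_i+\beta_j\ge\log w_{ij}.$$

The feasible sublevel sets are compact, so a minimizer exists. Put $a_i=e^{\alpha_i}$ and $b_j=e^{\beta_j}$. The Karush–Kuhn–Tucker conditions give $\pi_{ij}\ge0$ with

$$\sum_j\pi_{ij}=a_i^2/N,\qquad\sum_i\pi_{ij}=b_j^2/N,\qquad a_ib_j=w_{ij}\ \text{ if }\pi_{ij}>0.$$

Split the $i$th horizontal interval into pieces $I_{ij}$ of length $\pi_{ij}/a_i^2$, and the $j$th vertical interval into pieces $J_{ij}$ of length $\pi_{ij}/b_j^2$. Viewing $a,b$ as step functions, we obtain

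$$\sum_{i,j}w_{ij}\sqrt{|I_{ij}||J_{ij}|}=\sum_{i,j}\pi_{ij}=\|a\|_2\|b\|_2.$$

As $N\to\infty$, we have $a(u)b(v)\ge(1-o(1))w(u,v)$ uniformly, so this sum is at least $(1-o(1))\mathcal T(w)$. Discard the pieces of length zero and shrink the others slightly. □

The next lemma describes where an additive function can have the same gradient as $m$. We take $f_2''$ to be the pointwise derivative of $f_2'$ where it exists, and zero elsewhere.

**Lemma 2.** *Let $f_1,f_2\in W_2^2$. The set $\{\nabla h=0\}$ is the graph of an injection $T=T_f$ on a compact set $\Omega=\Omega_f\subset[0,1]$. The map $T$ has an absolutely continuous extension to $[0,1]$. For almost every $u\in\Omega$, we have $T'(u)\ne0$ and*

$$h_{vv}(u,Tu)=m_{uv}(u,Tu)/T'(u).\tag{7}$$

**Proof.** The set is compact because $h\in C^1$. It is the graph of an injection because $h_u$ is strictly monotone in $v$ and $h_v$ is strictly monotone in $u$. For $u<u'$ in $\Omega$, the identity $f_1'(u)=m_u(u,Tu)$ gives

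$$\mu|Tu'-Tu|\le\int_u^{u'}(|f_1''|+C).$$

Linear interpolation across the gaps of $\Omega$ therefore gives an absolutely continuous extension. The same argument applies to $T^{-1}$, which consequently maps null sets to null sets.

Thus almost every $u\in\Omega$ is a non-isolated point at which $T'$ exists and for which $f_2'$ is differentiable at $Tu$. Differentiating $h_v(u,Tu)=0$ along $\Omega$ gives $h_{vv}T'=m_{uv}$. □

Put $\nu(u)=\mathrm{sign}(m_{uv}T'(u))$, and define the *contact functional*

$$\mathcal L(f)=\int_\Omega w_{\nu(u)}(u,Tu)\sqrt{|T'(u)|}\,du.$$

For every admissible pair, the Cauchy–Schwarz inequality and the injectivity of $T$ give

$$\mathcal L(f)\le\int_\Omega a(u)b(Tu)\sqrt{|T'(u)|}\,du\le\Big(\int_\Omega a^2\Big)^{1/2}\Big(\int_{T\Omega}b^2\Big)^{1/2}.\tag{8}$$

In particular, $\mathcal L(f)\le\mathcal T(w)$. The main step is to bound the rescaled metric by $\mathcal L$ when the fit itself varies with $\tau$. We begin by discarding the points where the fit crosses $m$ transversally.

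**Lemma 3.** *Let $f\in\mathcal F_r$, $\ell>0$, and $G_\ell=\{|h_u|\le\ell,\ |h_v|\le\ell\}$. Every horizontal or vertical section of $G_\ell$ has diameter at most $2\ell/\mu$. For all $c\in\mathbb R$ and $\tau>0$,*

$$\iint_{D\setminus G_\ell}\frac1\tau\,\bar q\Big(\frac{h+c}\tau\Big)du\,dv\le\frac C\ell.$$

**Proof.** The first claim follows from $|h_{uv}|\ge\mu$. Let $\Psi(t)=\int_{-\infty}^t\bar q$ and $\psi(s)=s/(s^2+\ell^2)$. Then $\Psi$ is bounded, and

$$\mathbf 1_{\{|s|>\ell\}}\le2s\psi(s),\qquad|\psi|\le\frac1{2\ell},\qquad|\psi'(s)|\le\frac1{s^2+\ell^2}.$$

For fixed $v$, integration by parts yields

$$\int_{\{|h_u|>\ell\}}\frac1\tau\bar q\Big(\frac{h+c}\tau\Big)du\le2\int_0^1\psi(h_u)\,\partial_u\Big[\Psi\Big(\frac{h+c}\tau\Big)\Big]du\le\frac C\ell+C\int_0^1\frac{1+|f_1''(u)|}{h_u^2+\ell^2}\,du.$$

Now integrate in $v$, using $\int_0^1(h_u^2+\ell^2)^{-1}dv\le\pi/(\mu\ell)$ and $\|f_1''\|_1\le C$. The region $\{|h_v|>\ell\}$ is treated symmetrically. □

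**Lemma 4.** *Let $\tau_n\to0$ and $f^n\in\mathcal F_r$, with $f_j^n\to f_j$ in $W_2^2$ for $j=1,2$. Let $h_n,e_n$ belong to $f^n$, and let $h,\Omega,T,\nu$ belong to the limit. For $\delta>0$, put*

$$P_n(u)=\frac{\mathbb E\big[\rho(u,Tu|Z)\,\mathbf 1\{|h(u,Tu)+e_n(Z)|\le\delta\}\big]}{\rho(u,Tu)}\le1.$$

*Then*

$$\sqrt{\tau_n}\,\mathcal R_{\tau_n}(f^n)\le\int_\Omega w_{\nu(u)}(u,Tu)\sqrt{|T'(u)|}\,P_n(u)\,du+o(1).\tag{9}$$

**Proof.** Pass to a subsequence along which the left side minus the integral tends to its upper limit. Fix $L\ge1$, write $\tau=\tau_n$ and $\ell=L\sqrt\tau$, and let $G^n$ be the set $G_\ell$ for $f^n$. By Lemma 3, the region $D\setminus G^n$ contributes at most $C/L$ to the left side of (9).

Define

$$\omega_n(v)=\frac1\ell\int_{\{t\in[0,1]:\,|t-v|\le2\ell/\mu\}}|(f_2^n)''(t)-f_2''(v)|\,dt.$$

Convergence of the second derivatives and continuity of translation in $L^1$ imply $\|\omega_n\|_1\to0$. Along a further subsequence, the theorems of Egorov and Lusin give a compact set $\Sigma$ such that $|[0,1]\setminus\Sigma|\le L^{-2}$, $\omega_n\to0$ uniformly on $\Sigma$, and $f_2''|_\Sigma$ is continuous. The part of $G^n$ with $v\notin\Sigma$ has area at most $2\ell/(\mu L^2)$, so it also contributes at most $C/L$.

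With $W_n(u)=\{v\in\Sigma:(u,v)\in G^n\}$, the remaining contribution is $\int_0^1\Phi_n(u)\,du$, where

$$\Phi_n(u)=\mathbb E\int_{W_n(u)}\frac1{\sqrt\tau}\,q\Big(\frac{h_n(u,v)+e_n(Z)}\tau;u,v\Big)\rho(u,v|Z)\,dv\le CL.$$

Let $B_n$ be the integrand in (9), extended by zero outside $\Omega$. We claim that $(\Phi_n-B_n)_+\to0$ almost everywhere.

Fix $u$ outside the exceptional set of Lemma 2. Only indices with $W_n(u)\neq\emptyset$ matter. Suppose there are infinitely many, and choose $v_n\in W_n(u)$. Since $h_n\to h$ in $C^1$, every limit point $v$ of $(v_n)$ satisfies $\nabla h(u,v)=0$. Hence $u\in\Omega$ and $v_n\to Tu\in\Sigma$.

On $W_n(u)$, the error in expanding $f_2^n$ around $v_n$ with quadratic coefficient $f_2''(v_n)/2$ is at most $C\ell^2\omega_n(v_n)=o(\tau)$. Also, $f_2''(v_n)\to f_2''(Tu)$. By (7), there are numbers $\alpha_n,\beta_n$ such that

$$\frac{h_n(u,v_n+\sqrt\tau s)}\tau=\alpha_n+\beta_ns+\frac\gamma2s^2+o(1),\qquad\gamma=\frac{m_{uv}(u,Tu)}{T'(u)},$$

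uniformly over the range of integration, on which $|s|\le2L/\mu$.

Use the uniform continuity of $q$ and Assumption 1, extend the integral over $s$ to $\mathbb R$, and complete the square. Uniformly in $z$, the inner integral in $\Phi_n(u)$ is at most

$$\rho(u,Tu|z)\,\kappa_{\nu(u)}(u,Tu)\,|\gamma|^{-1/2}+o(1).$$

If $|h(u,Tu)+e_n(z)|>\delta$, then for large $n$ it is also at most $CL\,\bar q(\delta/(2\tau))=o(1)$. Taking expectations proves the claim. Dominated convergence now gives (9) with an additional term $C/L$, and $L$ is arbitrary. □

Envelopes attain this bound after a shift of order $\tau$.

**Lemma 5.** *Let $T:I\to J$ be a smooth diffeomorphism, and let $\nu=\mathrm{sign}(m_{uv}T')$. For every $\delta>0$, there is $c\in C^\infty(I)$ such that*

$$\liminf_{\tau\to0}\iint_{I\times J}\frac{\rho(u,v)}{\sqrt\tau}\,q\Big(c(u)+\frac{h^T(u,v)}\tau;u,v\Big)du\,dv\ge\int_Iw_\nu(u,Tu)\sqrt{|T'(u)|}\,du-\delta.$$

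**Proof.** Substitute $v=Tu+\sqrt\tau s$. By (4) and Fatou's lemma, the lower limit is at least

$$\int_I\rho(u,Tu)\,Q_\nu(c(u);u,Tu)\sqrt{\frac{|T'(u)|}{|m_{uv}(u,Tu)|}}\,du.$$

By uniform continuity, a step function $c$ makes $Q_\nu(c(u);u,Tu)$ uniformly as close to $\kappa_\nu(u,Tu)$ as desired. Smoothing its jumps changes the integral arbitrarily little. □

**Lemma 6.** *Suppose that $w$ is smooth and satisfies Assumption 3(i). There is a smooth admissible pair with $\|a\|_2^2=\|b\|_2^2=\mathcal T(w)$ and the following properties. Let $T_+$ and $T_-$ be the increasing and decreasing diffeomorphisms of $[0,1]$ that solve*

$$b(Tu)^2\,|T'(u)|=a(u)^2.\tag{10}$$

*Then $w(u,v)=a(u)b(v)$ on the graph of $T_\iota$. If $\mathcal L(f)=\mathcal T(w)$, then $T_f\in\{T_+,T_-\}$ and $f_1+f_2-f^{T_f}$ is constant. The case $T_f=T_{-\iota}$ is possible only if $w$ is a product of univariate functions.*

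**Proof.** For the construction, we may assume $\iota=+$ by reflecting $v$. Extend $\Lambda=\log w$ to a smooth compactly supported function on $\mathbb R^2$, and solve

$$A'=\Lambda_u(u,T),\qquad T'=e^{4A-2\Lambda(u,T)},\qquad A(0)=\theta,\quad T(0)=0.$$

Since $|A-\theta|\le C$, the solution exists on $[0,1]$, and $T(1)\asymp e^{4\theta}$. By continuity, some $\theta$ gives $T(1)=1$. Set $a=e^A$ and $b(Tu)=w(u,Tu)/a(u)$. Then (10) holds.

The function $A(u)+\log b(v)-\Lambda(u,v)$ vanishes at $u=T^{-1}v$. Its $u$-derivative is $\int_v^{Tu}\Lambda_{uv}(u,t)\,dt$, which is nonpositive before that point and nonnegative after it. The pair is therefore admissible. The argument for (8) then gives

$$\|a\|_2^2=\int_0^1w(u,Tu)\sqrt{T'(u)}\,du\le\mathcal T(w)\le\|a\|_2\|b\|_2=\|a\|_2^2.$$

Suppose now that $\mathcal L(f)=\mathcal T(w)$. Then (8) consists of equalities for this pair, and $\Omega_f$ and $T_f\Omega_f$ have full measure. Being compact, both sets equal $[0,1]$, so $T_f$ is a monotone absolutely continuous bijection. Equality in the Cauchy–Schwarz inequality gives (10) almost everywhere, and integration gives $T_f\in\{T_+,T_-\}$. The condition $\nabla h=0$ on the graph gives $f_j'=(f_j^{T_f})'$ for $j=1,2$.

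The first equality in (8) also forces $w=ab$ on the graph of $T_f$. If $T_f=T_{-\iota}$, then $w=ab$ at all four corners of $D$. Hence $\iint_D\Lambda_{uv}=0$, and Assumption 3(i) gives $\Lambda_{uv}\equiv0$. □

We can now state the main results. The first does not require Assumption 3.

**Theorem 1.** *For every $\varepsilon>0$, there is $r_0$ such that, for each fixed $r\ge r_0$,*

$$\mathcal T(w)-\varepsilon\le\liminf_{\tau\to0}\sqrt\tau\max_{\mathcal F_r}\mathcal R_\tau\le\limsup_{\tau\to0}\sqrt\tau\max_{\mathcal F_r}\mathcal R_\tau\le\mathcal T(w).$$

*Every $W_2^2$ limit point $f$ of the first two components of the maximizers satisfies $\mathcal L(f)\ge\mathcal T(w)-\varepsilon$. The sets $\Omega_f$ and $T_f\Omega_f$ both have measure at least $1-2\varepsilon\mathcal T(w)/(\min w)^2$.*

**Proof.** Maximizers exist by compactness. Along any sequence $\tau_n\to0$, their first two components have a subsequence converging in $W_2^2$. Lemma 4 and (8) give the upper bound for every $r$.

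For the lower bound, take the rectangles of Lemma 1. If they are small enough, each has a sign $\nu_l$ such that $w_{\nu_l}\ge w-\varepsilon/3$ on it. Let $T_l:I_l\to J_l$ be the affine bijection with $\mathrm{sign}(m_{uv}T_l')=\nu_l$.

Because the intervals are closed and disjoint, the components of the envelopes $f^{T_l}$ extend to smooth functions $f_1,f_2$ on $[0,1]$. The shifts from Lemma 5 extend to a smooth function $c$. Put $r_0=1+\max\{\|f_1\|_K,\|f_2\|_K\}$. For small $\tau$, the function $(f_1+\tau c)+f_2+g^*$ belongs to $\mathcal F_{r_0}$. Since

$$\int_{I_l}\sqrt{|T_l'|}=\sqrt{|I_l||J_l|},\qquad\sum_l\sqrt{|I_l||J_l|}\le1,$$

Lemmas 1 and 5, with sufficiently small tolerances, give the lower bound. Lemma 4 then gives $\mathcal L(f)\ge\mathcal T(w)-\varepsilon$ for every limit point.

Finally, admissibility implies $a(u)\|b\|_2\ge\min w$. Taking the infimum in (8) gives

$$\mathcal L(f)^2\le\mathcal T(w)^2-(\min w)^2(1-|\Omega_f|).$$

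The same bound holds with $T_f\Omega_f$ in place of $\Omega_f$, which proves the last assertion. □

**Remark 3.** *The proof does not use uniqueness of the mode. We may therefore approximate $\mathbf 1_{[-1,1]}$, for which $\kappa_\pm=4$, from above and below by trapezoids. This gives the sharp constant in the corresponding sublevel set problem: as $\tau\to0$ and then $r\to\infty$, both the lower and upper limits of*

$$\tau^{-1/2}\sup_{\|f_1\|_K,\|f_2\|_K\le r}\big|\{(u,v)\in D:|m(u,v)-f_1(u)-f_2(v)|\le\tau\}\big|$$

*equal $4\,\mathcal T(|m_{uv}|^{-1/2})$.*

Under Assumption 3, let $\mathcal M=\{T\in\{T_+,T_-\}:\mathcal L(f^T)=\mathcal T(w)\}$. By Lemma 6, $T_\iota\in\mathcal M$, and $\mathcal M=\{T_\iota\}$ unless $w$ is a product. We measure the distance to the optimal envelopes by

$$\Delta(f)=\min_{T\in\mathcal M}\Big\{\sum_{j=1}^2\|f_j'-(f_j^T)'\|_\infty+\mathbb E\min\big(1,|f(X)-f^T(U,V)-g^*(Z)|\big)\Big\}.$$

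**Theorem 2.** *Let Assumption 3 hold, and fix $r\ge1+\max_{j=1,2}\|f_j^{T_\iota}\|_K$. Then $\sqrt\tau\max_{\mathcal F_r}\mathcal R_\tau\to\mathcal T(w)$. Moreover, if $\tau_n\to0$, $f^n\in\mathcal F_r$, and $\sqrt{\tau_n}\,\mathcal R_{\tau_n}(f^n)\to\mathcal T(w)$, then $\Delta(f^n)\to0$.*

**Proof.** The upper bound was proved in Theorem 1. For every smooth $c$, the function $f^{T_\iota}+\tau c(u)+g^*$ lies in $\mathcal F_r$ for small $\tau$. Lemma 5 therefore gives the matching lower bound.

For the second assertion, it suffices to consider a subsequence whose first two components converge in $W_2^2$. By Lemma 4, the limit $f$ satisfies $\mathcal L(f)=\mathcal T(w)$. Lemma 6 gives $f_1+f_2=f^T+c_0$ for some $T\in\mathcal M$ and some constant $c_0$. In particular, the derivatives converge uniformly, and $h(u,Tu)=c_0$.

By Assumption 1, $P_n(u)\le1-M^{-2}\,\mathbb P(|c_0+e_n(Z)|>\delta)$. Thus (9) yields

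$$\mathcal T(w)\le\mathcal T(w)\big(1-M^{-2}\,\mathbb P(|c_0+e_n(Z)|>\delta)\big)+o(1)$$

for every $\delta>0$. Hence $c_0+e_n(Z)\to0$ in probability. Since $f^n-f^T-g^*=c_0+e_n+o(1)$ uniformly, the result follows. □

**Theorem 3.** *Under the conditions of Theorem 2, let $\hat f$ be the estimator (1) with $\lambda_1,\lambda_2\ge0$, and put $B=\min\{p,(\sigma\lambda_2)^{-1}\}$. Suppose that, as $n\to\infty$,*

$$\tau\to0,\qquad\frac\sigma\tau\to0,\qquad\sqrt\tau\Big[(\lambda_1+\lambda_2)(|\mathcal S|+1)+\frac{1+B}{\sigma^2}\sqrt{\frac{\log p}n}\Big]\to0.$$

*Then $\sqrt\tau\,\mathcal R_\tau(\hat f)\to\mathcal T(w)$ and $\Delta(\hat f)\to0$ in probability.*

**Proof.** We have $\mathcal R^\sigma(f)=\int\phi(t)\mathcal R_\tau(f+\sigma t)\,dt$. Let $\varpi$ be the modulus of continuity of $q$, which is bounded. Lemma 3 with $\ell=L\sqrt\tau$ gives

$$\sup_{\mathcal F_r}\sqrt\tau\,|\mathcal R^\sigma-\mathcal R_\tau|\le\frac CL+CL\int\phi(t)\,\varpi(\sigma|t|/\tau)\,dt.$$

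Letting $n\to\infty$ and then $L\to\infty$ shows that the left side tends to zero.

Comparison with $f=0$ in (1) gives $\lambda_2\sum_j\|\hat f_j\|_K\le\|\phi\|_\infty/\sigma$. Hence $\hat f$ lies in $\mathcal G=\{f\in\mathcal F_r:\sum_j\|f_j\|_K\le CB\}$. For independent Rademacher signs $\zeta_i$, symmetrization and the contraction inequality [16] give

$$\mathbb E\sup_{\mathcal G}|\hat{\mathcal R}^\sigma-\mathcal R^\sigma|\le\frac C{\sigma\sqrt n}+\frac{CB}{\sigma^2}\,\mathbb E\max_{j\le p}\Big\|\frac1n\sum_i\zeta_iK(x_{ij},\cdot)\Big\|_K\le\frac{C(1+B)}{\sigma^2}\sqrt{\frac{\log p}n}.$$

The last step holds because each norm has mean at most $C/\sqrt n$ and bounded differences $C/n$.

Let $f^n$ maximize $\mathcal R_\tau$ among the members of $\mathcal F_r$ whose components with $j\ge3$ are those of $g^*$. The proof of Theorem 2 shows that $\sqrt\tau\,\mathcal R_\tau(f^n)\to\mathcal T(w)$. The penalty of $f^n$ is at most $C(\lambda_1+\lambda_2)(|\mathcal S|+1)$, and its sampling error is $O_P(\sigma^{-1}n^{-1/2})$.

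Comparing $\hat f$ with $f^n$ in (1), we obtain a deterministic sequence $\varepsilon_n\to0$ such that $\sqrt\tau\,\mathcal R_\tau(\hat f)\ge\mathcal T(w)-\varepsilon_n$ with probability tending to one. By Theorem 2, the supremum of $\Delta$ over all members of $\mathcal F_r$ satisfying this inequality tends to zero. □

**Remark 4.** *For fixed $p$, the tuning of [8] is $\lambda_1\asymp\gamma_n$, $\lambda_2\asymp\gamma_n^2$, and $\sigma\asymp\gamma_n^{1/4}$ up to logarithmic factors, where $\gamma_n=n^{-1/(2+2\alpha)}$ and $\alpha\in(0,1)$. It satisfies the conditions of Theorem 3 whenever $\sigma\ll\tau\to0$. With $\lambda_1=\lambda_2=1$ and bounded $|\mathcal S|$, the theorem allows $\log p=o(n\sigma^6/\tau)$.*

The last result shows that roughness can gain only a constant factor for common noise densities, and that the condition $k>2$ cannot be weakened.

**Theorem 4.** *Let $p=2$, and let $q$ be independent of $(u,v)$.*

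*(a) Suppose that the Fourier transform $\hat q$ is nonnegative, as for Gaussian, Laplace, or Cauchy noise. Then, with the supremum taken over all measurable additive $f$,*

$$\limsup_{\tau\to0}\sqrt\tau\,\sup_f\mathcal R_\tau(f)\le\sqrt2\,\mathcal T(w).$$

*(b) Let $k=2$, $m=uv$, and $\rho=1$. There is a smooth symmetric unimodal $q$ such that $\liminf_{\tau\to0}\sqrt\tau\max_{\mathcal F_r}\mathcal R_\tau>\mathcal T(w)$ for all large $r$.*

**Proof.** In both parts $q$ is symmetric, and we write $\kappa=\kappa_\pm$.

(a) We follow the argument of [10] while tracking its constant. Let $N(\lambda)$ be the operator norm on $L^2[0,1]$ of the kernel $e^{i\lambda m}|m_{uv}|^{1/2}$. Extend $m$ to a slightly larger square on which $m_{uv}\ne0$. Multiply the kernel by a smooth cutoff with values in $[0,1]$ that equals one on $D$, and call the resulting operator $S$.

The substitution $\xi=\int_0^1m_u(u'+t(u-u'),v)\,dt$ writes the kernel of $SS^*$ as

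$$\int e^{i\lambda(u-u')\xi}A(u,u',\xi)\,d\xi,\qquad A\in C_c^\infty,\quad0\le A(u,u,\xi)\le1.$$

For $\lambda>0$, Schur's test shows that $\frac\lambda{2\pi}SS^*$ differs by $O(1/\lambda)$ from the Weyl quantization of $A(u,u,\xi)$ with parameter $1/\lambda$. The norm of the Weyl quantization of a $C_c^\infty$ symbol tends to the supremum of its modulus [17, Theorem 13.13]. Therefore $\limsup_{|\lambda|\to\infty}|\lambda|N(\lambda)^2\le2\pi$, and $N(\lambda)\le C|\lambda|^{-1/2}$ for all $\lambda\neq0$.

For an admissible pair, $\rho\le\kappa^{-1}a(u)b(v)|m_{uv}|^{1/2}$. Apply Fourier inversion to $q$ in (3), and absorb the unimodular factors $e^{i\lambda f_j}$ into $a$ and $b$. This gives

$$\mathcal R_\tau(f)\le\frac{\|a\|_2\|b\|_2}{2\pi\kappa}\int\hat q(\tau\lambda)N(\lambda)\,d\lambda.$$

Since $q$ is bounded and $\hat q\ge0$, the function $\hat q$ is integrable. Rescaling and dominated convergence bound the upper limit by

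$$\frac{\mathcal T(w)}{\kappa\sqrt{2\pi}}\int\frac{\hat q(\lambda)}{\sqrt{|\lambda|}}\,d\lambda=\frac{\mathcal T(w)}\kappa\int\frac{q(t)}{\sqrt{|t|}}\,dt=\frac{\sqrt2\,Q_+(0)}\kappa\,\mathcal T(w)\le\sqrt2\,\mathcal T(w).$$

(b) Here $\mathcal T(w)=\kappa$. Put $H(c,\xi)=\int q(c+s^2/2)\cos(\xi s)\,ds$. We first construct $q$, a maximizer $c$ of $H(\cdot,0)$, and $\xi>0$ such that

$$d:=\partial_c^2[H(c,0)+H(c,\xi)]>0.\tag{11}$$

Let $q^0$ be a mixture of the standard Gaussian density and the uniform density on $[-R,R]$. Choose $R$ large and then the uniform weight small, so that all maximizers of $H(\cdot,0)$ lie in $(-R,R)$. Convolve $q^0$ with symmetric unimodal mollifiers of shrinking support. The resulting densities are smooth, symmetric, and unimodal. For each fixed $\xi$, their functions $H(\cdot,\xi)$ converge uniformly on $\mathbb R$ and locally in $C^2(-R,R)$. Along a subsequence, their maximizers converge to some $c_0\in(-R,R)$.

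For $|c|<R$, the uniform part of $q^0$ contributes a positive multiple of $\sin(\xi s_0)/\xi$ to $H$, where $s_0=\sqrt{2(R-c)}$. The second $c$-derivative of this expression at $c_0$ is $-\xi s_0^{-2}\sin(\xi s_0)+O(1)$. The Gaussian contribution to $d$ is bounded in $\xi$. Hence (11) holds for $q^0$ at $c_0$ for a suitable $\xi$. It then holds for a sufficiently fine mollification $q$ at its maximizer $c$.

Now take

$$f_1(u)=\frac{u^2}2+\tau c+\tau\eta\cos\frac{\xi u}{\sqrt\tau},\qquad f_2(v)=\frac{v^2}2+\tau\eta\cos\frac{\xi v}{\sqrt\tau}.$$

These functions are bounded in $W_2^2$ as $\tau\to0$. Substituting $v=u+\sqrt\tau s$ and averaging over the fast variable $\theta=\xi u/\sqrt\tau$ gives

$$\sqrt\tau\,\mathcal R_\tau(f)\to\frac1{2\pi}\int_0^{2\pi}\!\!\int_{\mathbb R}q\Big(c+\frac{s^2}2+\eta\cos\theta+\eta\cos(\theta+\xi s)\Big)ds\,d\theta=\kappa+\frac d2\eta^2+O(\eta^3).$$

The limit exceeds $\kappa$ for small $\eta>0$. □

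## 4. Illustrative Examples

The following limits are computed exactly. Write $\bar u=u-\frac12$, and define $\bar v,\bar z$ in the same way. Unless stated otherwise, $p=2$, $m=\bar u\bar v$, the noise is standard Gaussian, and $\kappa=\max\{\kappa_+,\kappa_-\}$.

**Example 1 (main effects from a pure interaction).** For the uniform design, $w\equiv\kappa$, $T_+u=u$, and $T_-u=1-u$. The optimal envelopes are $\pm(\bar u^2+\bar v^2)/2$. Each has mean squared error $\mathbb E(U-V)^4/4=1/60$. The least-squares additive fit is zero and has error $1/144$. In squared error, the mode-based limit is thus $2.4$ times worse than ignoring both covariates.

**Example 2 (discontinuity in the design).** Let $\rho=1+\theta\bar u\bar v$ with $0<|\theta|<4$, so that $\partial_{uv}\log w=\theta/\rho^2$. The pair $a(u)=b(u)=\sqrt{\kappa(1+|\theta|\bar u^2)}$ is admissible, with equality on $\bar v=\mathrm{sign}(\theta)\bar u$. Hence $\mathcal T(w)=\kappa(1+|\theta|/12)$, and the unique limit is $\mathrm{sign}(\theta)(\bar u^2+\bar v^2)/2$. An arbitrarily weak correlation decides whether both limiting components are convex or concave.

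**Example 3 (shapes determined by the marginals).** Let $m=uv$ and $\rho=\rho_1(u)\rho_2(v)$ with smooth positive factors. Take skewed noise that is independent of $X$ and has $\kappa_+>\kappa_-$. Then $\mathcal T(w)=\kappa\|\rho_1\|_2\|\rho_2\|_2$. The limiting derivative $f_1'$ is the increasing map that transports $\rho_1^2/\|\rho_1\|_2^2$ to $\rho_2^2/\|\rho_2\|_2^2$. Every smooth $F$ with $F''>0$, $F'(0)=0$, and $F'(1)=1$ therefore arises as a limiting component, by taking $\rho_1\propto\sqrt{F''}$ and $\rho_2=1$. The least-squares projection of $m$ has linear components for all these designs.

**Example 4 (relevant and irrelevant variables).** Let $p=3$ and $g^*=0$, and let $X$ have density $1+\theta\bar u\bar v\bar z$ with $0<|\theta|<8$. The covariates are pairwise independent, so the least-squares additive fit is $\theta\bar z/144$. It depends only on the irrelevant variable. By Theorem 2, the mode-based limits are those of Example 1, which depend on exactly the two relevant variables.

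## 5. Conclusions

We determined the small-noise limit of mode-based additive models with one omitted nondegenerate interaction. The optimal metric is governed by an unbalanced transport problem. Under Assumption 3, the two interacting components converge to a one-sided envelope of the true surface, and the remaining additive part is recovered. The fitted shapes of the two components reflect the design and the skewness of the noise, so they should not be read as average effects. Our proofs do not give a rate of convergence in $\tau$. That rate, the cases of vanishing $m_{uv}$ and of several interactions, and the exact constant for measurable components remain open.
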